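# Minimal CURB Sets of Two-Player Games from a Single Invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Benisch, Davis, and Sandholm that minimal closed under rational behavior (CURB) sets of two-player, normal-form games with rational payoffs can be computed in polynomial time. The proof uses one loop, which adds arcs to a graph on the strategies, and one invariant, which says that no arc leaves a CURB set. In a game with $n$ strategies, the loop finds all minimal CURB sets, and hence a smallest one, by solving at most $2n^2$ linear feasibility programs. The original bound for finding all of them was cubic. We then show that a Nash equilibrium of a two-player game whose smallest CURB set has size $n^*$ can be found with $2^{O(n^*)}n^2$ arithmetic operations, without using a polynomial-time algorithm for linear programming.

## 1. Introduction

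A solution concept is most useful when its solutions can be computed. For Nash equilibrium this appears to be hard, since the problem is PPAD-complete already with two players (Chen & Deng, 2006). Set-valued concepts can be more tractable. Basu and Weibull (1991) called a set of strategies *closed under rational behavior* (CURB) if it contains every best response to every belief concentrated on it. The minimal CURB sets generalize strict equilibria, and every finite game has one.

Benisch, Davis, and Sandholm (2010) proved that these sets can be found in polynomial time in two-player, normal-form games. They measure cost by the number of linear feasibility programs (LFPs) solved, and they give a separate procedure for each of four tasks. The table compares their worst-case counts with ours. Here $n$ is the total number of strategies and $n^*$ is the size of a smallest CURB set.

| Task | Benisch et al. | This paper |
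|---|---|---|
| All minimal CURB sets | $O(n^3)$ | $2n^2$ |
| One minimal CURB set | $O(n^3)$ | $2n^2$ |
| A smallest CURB set | $O(n^*n^2)$ | $2n^2$ |
| The least CURB set containing a given strategy | $O(n^2)$ | $2n^2$ |

Their proof first grows a CURB set from a seed strategy and shows that CURB sets are closed under nonempty intersection. It then runs the growth procedure from many seeds and discards the non-minimal results. To obtain the third bound, it interleaves the runs with a priority queue.

The shortest earlier argument we know is the core of that proof: grow a set from every seed and keep the minimal results. Brandt, Brill, Fischer, and Harrenstein (2009) and Brandt and Brill (2016) apply this approach to a range of solution concepts. If only polynomiality is wanted, that argument is about as short as ours. However, it gives a cubic count, so the third bound requires a further algorithm. Our simplification concerns the full theorem. One loop, with no seeds, filtering, or interleaving, meets the first three bounds at once, and the fourth follows by changing the starting graph. The disjointness of minimal CURB sets comes out as a by-product.

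The loop builds on earlier ideas.

- Klimm and Weibull (2009) draw candidate sets from the graph of pure best responses and enlarge them using LFPs. They report faster runtimes than those of the original algorithm.
- Allamigeon (2014) finds the terminal components of an explicitly listed directed hypergraph by repeatedly contracting the terminal components of an ordinary graph. He notes that the same sequence of graphs occurs in the work of Gaubert and Gunawardena (2004). This is the closest method to ours, and the idea of examining only terminal components is due to that line of work.
- Shota and Haraguchi (2026) use a related merging scheme, with at most one outgoing arc per part, to list minimal removable sets in monotone systems.

Our contribution is to run such a process on best-response queries and to prove it correct directly, without hypergraphs, contractions, or closure operators. We have not seen the quadratic count stated for CURB sets, although we have not compared it with the worst case of Klimm and Weibull's algorithm. Our proofs use no result from the works discussed above.

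Section 2 fixes notation, and Section 3 describes the LFP subroutine. Section 4 proves the main theorem. Section 5 derives its consequence for Nash equilibria. We do not revisit the experiments or the example families of Benisch et al.

## 2. Preliminaries

A game has two players, $r$ and $c$, with disjoint, finite, nonempty sets of pure strategies $S_r$ and $S_c$. Let $S=S_r\cup S_c$ and $n=|S|$. We write $-i$ for the opponent of player $i$, and $X_i=X\cap S_i$ for $X\subseteq S$. A *mixture* is a probability distribution over strategies of one player. The expected utility of $s\in S_i$ against an opposing mixture $m$ is $u_i(s,m)$, which is linear in $m$. A *best response* to $m$ maximizes this utility over all of $S_i$.

For $X\subseteq S$, let $\beta(X)$ consist of the best responses of each player $i$ to all mixtures over $X_{-i}$. (There are no mixtures over the empty set.) Directly from the definition,

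$$X\subseteq Y \quad\Longrightarrow\quad \beta(X)\subseteq\beta(Y).$$

A *CURB set* is a nonempty set $C\subseteq S$ with $\beta(C)\subseteq C$. Every strategy has a best response, so a CURB set includes strategies of both players. It is *minimal* if it has no proper CURB subset. The set $S$ is CURB, and $n^*$ denotes the least size of a CURB set.

In a finite directed graph, a *component* is an equivalence class of mutually reachable vertices. A set of vertices is *closed* if no arc leaves it, and a *sink* is a closed component. We use two elementary facts.

- **(F1)** A closed set that meets a component contains it.
- **(F2)** A nonempty closed set contains a sink.

The first holds because no path leaves a closed set. For the second, choose a vertex of the set from which the fewest vertices are reachable. All the vertices it reaches have the same reachable set, so they form a sink.

We write $\mathrm{LFP}(n)\ge n$ for the time needed to set up and solve an LFP with at most $n$ variables and $n$ constraints. Our time bounds use two standard results. A system of linear inequalities with rational coefficients can be solved in time polynomial in its binary length (Khachiyan, 1979). The components of a graph, and hence its sinks, can be listed in time linear in the number of vertices and arcs (Tarjan, 1972).

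## 3. Finding a Best Response Outside a Set

Our subroutine looks for a single witness that a set is not CURB. Its LFP, which is the one used by Benisch et al. (2010), transcribes the definition of $\beta$.

> **function** `outside_response`$(X)$
>
> &emsp;**for each** player $i$ and each $t\in S_i\setminus X$ **do**
>
> &emsp;&emsp;**if** the following LFP in the variables $(m_x)_{x\in X_{-i}}$ is feasible **then return** $t$
>
> $$m\ge 0,\qquad \sum_{x\in X_{-i}}m_x=1,\qquad u_i(t,m)\ge u_i(s,m)\quad\forall s\in S_i\setminus\{t\}\tag{1}$$
>
> &emsp;**return** none

**Proposition 1.** *The* `outside_response` *algorithm returns a member of $\beta(X)\setminus X$ if there is one, and returns "none" otherwise. It solves at most $n$ LFPs, each with at most $n$ variables and $n$ constraints.*

*Proof.* By definition, (1) is feasible exactly when $t\in\beta(X)$. It has $|X_{-i}|$ variables and $|X_{-i}|+|S_i|\le n$ constraints. □

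## 4. Finding CURB Sets

We maintain a directed graph on the strategies. An arc from $s$ to $t$ records that every CURB set containing $s$ also contains $t$. The algorithm tests one sink at a time, and either accepts it or gives it an outgoing arc. All choices may be made arbitrarily.

> **function** `sink_MC`
>
> &emsp;$D\leftarrow$ the graph on $S$ with no arcs; $\ \mathcal M\leftarrow\emptyset$
>
> &emsp;**while** $D$ has a sink $X\notin\mathcal M$ **do**
>
> &emsp;&emsp;$t\leftarrow$ `outside_response`$(X)$
>
> &emsp;&emsp;**if** $t=$ none **then** add $X$ to $\mathcal M$
>
> &emsp;&emsp;**else** add to $D$ an arc from some $s\in X$ to $t$
>
> &emsp;**return** $\mathcal M$

The following game illustrates a run.

| | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|
| $r_1$ | 3,0 | 0,3 | 0,0 |
| $r_2$ | 0,3 | 3,0 | 0,0 |
| $r_3$ | 2,0 | 2,0 | 1,1 |

Testing the six singletons produces the cycles $r_1\to c_2\to r_2\to c_1\to r_1$ and $r_3\to c_3\to r_3$. The first cycle then receives an arc to $r_3$, which is the best response to the even mixture of $c_1$ and $c_2$. It is no longer a sink, and the algorithm never completes it to a CURB set. The second cycle is accepted, and the run ends.

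### 4.1 Finding the Minimal CURB Sets

**Theorem 1.** *In any two-player game with $n$ strategies,* `sink_MC` *returns exactly the minimal CURB sets. It makes at most $2n-1$ calls to* `outside_response`*, and so solves at most $2n^2$ LFPs. Thus all minimal CURB sets, one minimal CURB set, and a smallest CURB set can be found in time $O(n^2)\times\mathrm{LFP}(n)$. For rational payoffs, this is polynomial in the length of the input.*

*Proof.* **Invariant:** *Every CURB set is closed in $D$.* This holds when there are no arcs. Suppose that an arc from $s\in X$ to $t\in\beta(X)$ is about to be added, and let $C$ be a CURB set containing $s$. Then $X\subseteq C$ by (F1), so $t\in\beta(X)\subseteq\beta(C)\subseteq C$. Hence $C$ stays closed.

**Count:** A tested set either joins $\mathcal M$ or gains an outgoing arc, so no set is tested twice. Each tested set is a component. There are $n$ components at first, and new ones arise only by merging old ones, which can happen at most $n-1$ times. Hence there are at most $2n-1$ tests.

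**Output:** When $X$ joins $\mathcal M$, it is CURB. By the invariant and (F1), every CURB set that meets $X$ contains $X$, so $X$ is minimal. Conversely, when the loop ends, any minimal CURB set $C$ contains a sink, by the invariant and (F2). That sink is in $\mathcal M$, so it is CURB and equals $C$.

The graph has $O(n)$ arcs, so the work of finding sinks is within the stated bound. A smallest CURB set is minimal, so any smallest member of $\mathcal M$ is one. □

The output step also recovers a structural result of Benisch et al. (2010).

**Corollary 1.** *A CURB set that meets a minimal CURB set contains it. In particular, the minimal CURB sets are pairwise disjoint.*

Benisch et al. also record best-case times, which come from a preliminary scan for CURB sets of size two. The same scan can precede `sink_MC`. It takes $O(n)$ comparisons per strategy, and any set it finds is a smallest CURB set. If the sets it finds cover $S$, then by Corollary 1 there are no other minimal ones.

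### 4.2 Finding the Least CURB Set Containing a Strategy

To handle a prescribed strategy $s_0$, we start `sink_MC` with an arc from every other strategy to $s_0$.

**Proposition 2.** *With this starting graph,* `sink_MC` *returns a single CURB set. It contains $s_0$ and lies in every CURB set that contains $s_0$. The bounds of Theorem 1 still hold.*

*Proof.* The count is unchanged. Every sink contains $s_0$, so there is only one sink at a time, and the loop ends with the first accepted set $X$. The CURB sets containing $s_0$ are closed initially, and they stay closed by the invariant step above. Each of them meets $X$ in $s_0$, and so contains $X$ by (F1). □

### 4.3 The Role of Linear Programming

Like the original proof, ours relies on linear programming to pass from a count of LFPs to polynomial time. This dependence belongs to the problem itself. Given a matrix $A$, let the row player's payoffs be $A$ with a row $z$ of zeros appended, and let all of the column player's payoffs be zero. Every CURB set contains all columns, so the only minimal one is $S_c\cup\beta(S_c)$. It contains $z$ exactly when some mixture $m$ satisfies $Am\le0$. Any algorithm that finds one minimal CURB set therefore decides arbitrary programs of the form (1).

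## 5. CURB Sets and Nash Equilibria

Benisch et al. (2010, Theorem 5) deduce that the super-polynomial part of the cost of finding a Nash equilibrium depends only on $n^*$. This follows from Theorem 1 by enumerating supports within a smallest CURB set. We now show that it does not even require polynomial-time linear programming, because all the LFPs can be kept small.

We make two changes to `sink_MC`. First, we always test a sink of least size, and we stop at the first accepted set. Second, in (1) we compare $t$ only with the strategies $s\in X_i$. If this shorter program has a solution $m$, the subroutine returns a strategy $t'$ that maximizes $u_i(\cdot,m)$ over $S_i\setminus X$. The first change echoes the priority queue of Benisch et al. The second reflects the known description of CURB sets through domination by strategies inside the set (see Brandt & Brill, 2016).

**Proposition 3.** *The modified algorithm returns a smallest CURB set after at most $2n-1$ tests. Each of its LFPs has at most $n^*$ variables and $n^*+1$ constraints.*

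*Proof.* The subroutine remains correct. If $t\in\beta(X)\setminus X$, the shorter program for $t$ is feasible. Conversely, a returned $t'$ does at least as well against $m$ as every strategy in $S_i\setminus X$. These include $t$, which does at least as well as every strategy in $X_i$. Thus $t'\in\beta(X)\setminus X$, and the proof of Theorem 1 applies.

By the invariant and (F2), a smallest CURB set always contains a sink. Every tested set $X$ therefore has $|X|\le n^*$, including the accepted one, which is CURB. Each program for $X$ has at most $|X|$ variables and $|X|+1$ constraints. □

**Theorem 2.** *A Nash equilibrium of a two-player game with $n$ strategies, whose smallest CURB set has size $n^*$, can be found with $2^{O(n^*)}n^2$ arithmetic operations and comparisons. For rational payoffs, the runtime is $2^{O(n^*)}$ times a polynomial in the length of the input.*

*Proof.* We solve LFPs by exhaustion. A nonempty bounded polyhedron has a vertex, and each vertex is the unique solution of some subset of the constraints taken as equations. Hence an LFP over mixtures with at most $n^*+1$ constraints can be solved with $2^{O(n^*)}$ operations: apply Gaussian elimination to every subset, and check each unique solution for feasibility.

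Each test in Proposition 3 solves at most $n$ such programs. It spends a further $O(nn^*)$ operations on finding the sink and $t'$. We therefore obtain a CURB set $C$ of size $n^*$ with $2^{O(n^*)}n^2$ operations.

Now consider the at most $2^{n^*}$ pairs of nonempty sets $T_r\subseteq C_r$ and $T_c\subseteq C_c$. For each pair and each player $i$, seek a mixture over $T_{-i}$ against which the strategies in $T_i$ do equally well, and at least as well as the rest of $C_i$. Comparing every strategy with one fixed member of $T_i$ makes this an LFP with $|T_{-i}|+|C_i|\le n^*$ constraints.

Every finite game has a mixed equilibrium (Nash, 1951). Applying this to the game restricted to $C$ shows that both LFPs are feasible for some pair. Any two solutions for that pair form an equilibrium of the full game, because $C_i$ contains the best responses to every mixture over $C_{-i}$.

The last claim holds because Gaussian elimination takes polynomial time on rational inputs (Edmonds, 1967). □

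## 6. Conclusions

We showed that the minimal CURB sets of a two-player game are the sinks of a graph that can be built with at most $2n-1$ searches for an outside best response. One invariant and a count of merges give all four worst-case upper bounds of Benisch, Davis, and Sandholm, with a quadratic number of LFPs in each case. Testing small sinks first gives their consequence for Nash equilibria, with Gaussian elimination in place of polynomial-time linear programming.

The invariant and the count use only the monotonicity of $\beta$, so the bound of $2n-1$ searches holds for any number of players. The time bounds are specific to two players, where each search reduces to linear programs.
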